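# *Aligned up to a threshold*: Finite-Batch Identifiability of Shared Multimodal Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared multimodal representation should keep the information common to all modalities and nothing else. For the AnchorNCE objective of Vo et al., this property has been studied only for an infinite-batch entropy surrogate with known content dimension. We analyze the loss that is actually trained, at every batch size $B\ge2$ and embedding dimension $d\ge2$, allowing private variables to depend on the content and on each other. The uniformity weight $\lambda$ has a sharp threshold. Below it, every minimizer discards all private information, and leakage is at most linear in the excess loss. Above it, every sufficiently good encoder leaks. For $M$ conditionally independent modalities, the low-temperature threshold is $(M-1)/(2\kappa)$, where $\kappa=1-\frac{1-(1-p)^B}{Bp}$ and $p$ is the probability of the most likely content value. For finite content at low temperature, all minimizers block-identify the content below the threshold and none do above it. For continuous content the threshold is infinite. Distinct contents are then separated with high probability at low temperature, but exact invertibility provably cannot be guaranteed.

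## 1. Introduction

Contrastive learning (CL) is widely used to extract the information shared by several modalities, also called *content*. The usual formal goal is *block-identifiability*: each representation should be an invertible function of the content alone [2, 3, 4]. Vo et al. [1] introduced AnchorNCE, which aligns $M$ modalities with their normalized mean and spreads these means over the sphere with a weight $\lambda$. Their main result [1, Proposition 2] asserts block-identifiability for a surrogate in which differential entropy replaces the contrastive denominator.

That result needs the content dimension, assumes independent private variables, and covers only exact minimizers. It also does not depend on $\lambda$, whereas in the experiments of [1] leakage of private information grows with $\lambda$. We work with the finite-batch loss directly and determine when its minimizers identify the content.

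**Contributions.**

1. **A sharp leakage threshold.** For every content distribution, one number $\lambda_*$ separates exact invariance from leakage. We bound it on both sides, with bounds that meet at low temperature in every dimension $d\ge2$ (Proposition 1). For finite content and wide embeddings we compute it exactly (Proposition 2).
2. **Identifiability without a surrogate.** For finite content at low temperature, AnchorNCE block-identifies the content when $\lambda<\lambda_*$ and fails when $\lambda>\lambda_*$. For continuous content we prove exact invariance for all $\lambda$, bound the confusion between contents, and show that injectivity can fail (Proposition 3).
3. **Dependence and stability.** The results allow dependent private variables, including factors seen by several modalities. They extend to approximate minimizers with errors linear in the excess loss.

## 2. Background and Related work

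### 2.1 Contrastive learning and identifiability

Wang and Isola [5] split the infinite-batch InfoNCE loss into alignment and uniformity. Von Kügelgen et al. [2] replaced uniformity by entropy to study block-identifiability, and [3, 4, 1] carried this approach over to several modalities.

Cai et al. [6], in the revised version of their paper, point out that the surrogate and the contrastive loss need not have the same minimizers. They also show by a two-dimensional example that smooth aligned encoders with uniform outputs need not be injective, and they prove *local* identifiability instead. Such encoders minimize the surrogate of [1] as well. Global invertibility for continuous content therefore needs further hypotheses even for the surrogate.

### 2.2 Finite batches and class collapse

In the latent class model of Saunshi et al. [7], a negative may *collide* with the query by having the same class. Awasthi et al. [8] proved that, for disjoint classes and conditionally i.i.d. views, minimizers of finite-batch InfoNCE are constant on classes. Our Lemma 1 adapts their resampling argument. Their conclusion does not carry over to AnchorNCE, where it fails for large $\lambda$. Nguyen et al. [9] show that rare classes can merge at InfoNCE optima, and Robinson et al. [10] relate optimal class embeddings to sphere packing.

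The closest threshold results concern supervised CL [11, 12]. Lee et al. [12] find the exact weight at which class collapse stops, for a balanced dataset, a full batch, and dimension at least the number of instances minus one. Here the batches are random, the content law and the dimension are arbitrary, and each modality has its own encoder. The main new ingredient is Lemma 2, which bounds the spread of the anchor by the misalignment of the modalities.

## 3. AnchorNCE at finite batch size

Fix $M,B,d\ge2$ and $\tau,\lambda>0$, and write $K=B-1$ and $\beta=1/\tau$. A sample is $X=(x_1,\dots,x_M)$. An encoder tuple $g$ consists of measurable maps $g_m:\mathcal X_m\to\mathbb S^{d-1}$. Put
$$\tilde a=\frac1M\sum_{m=1}^M g_m(x_m),\qquad R=\|\tilde a\|,\qquad a=\tilde a/R,$$
where the anchor $a$ is a fixed unit vector if $R=0$. For i.i.d. samples $X^0,\dots,X^K$, the loss of [1] is
$$\mathcal L_{\rm AnchorNCE}(g)=\mathbb E\Bigg[-\frac1{MB}\sum_{i=0}^K\sum_{m=1}^M\log\frac{e^{\beta\, g_m(x_m^i)\cdot a^i}}{\big(\sum_{j=0}^K e^{\beta\, a^i\cdot a^j}\big)^\lambda}\Bigg].$$
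Let $k(u,v)=e^{-\beta(1-u\cdot v)}$. Since $\tilde a\cdot a=R$, this loss equals the constant $\beta(\lambda-1)$ plus
$$\mathcal L(g)=\beta A(g)+\lambda U(g),\qquad A=\mathbb E[1-R],\qquad U=\mathbb E\log\Big(1+\sum_{j=1}^Kk(a^0,a^j)\Big).\tag{1}$$
The *excess loss* is $\varepsilon(g)=\mathcal L(g)-\inf\mathcal L$.

If the query's content has probability $p$, the number $n$ of negatives with that content is $\mathrm{Bin}(K,p)$. Collisions enter our results through
$$\kappa(p)=\mathbb E\frac n{n+1}=1-\frac{1-(1-p)^B}{Bp}.$$
This function increases with $p$, is less than $1$, and is at most $Kp/2$.

## 4. Formal guarantees

We state the assumptions, locate the threshold, and then derive identifiability. All proofs are in Appendix A.

### 4.1 Assumptions on the data generating process

**Assumption 1 (Shared content).** The content $s$ takes values in a standard Borel space. For each $m$, it is almost surely a measurable function of $x_m$.

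An *atom* is a value $c$ with $p_c=\mathbb P(s=c)>0$. We write $\mathbb E_c$ for expectation given $s=c$. Sums and maxima over $c$ run over atoms, and $p_{\max}=\max_cp_c$, which is zero if there are none. For a random vector, $\operatorname{Var}$ is the trace of the covariance.

We measure the remaining dependence by a multivariate form of maximal correlation [13]. Let $\rho$ be the smallest nonnegative number such that
$$\mathbb E\operatorname{Var}\Big(\frac1M\sum_m\xi_m(x_m)\,\Big|\,s\Big)\le\frac\rho M\sum_m\mathbb E\operatorname{Var}\big(\xi_m(x_m)\mid s\big)\tag{2}$$
for all bounded measurable real functions $\xi_m$. Define $\rho_c$ in the same way for the law of $X$ given $s=c$.

**Assumption 2 (Private variability).** We have $\rho<1$, and $X$ is not almost surely constant given any atom.

Taking only one $\xi_m$ nonzero gives $\rho_c\ge1/M$. Multiplying each $\xi_m$ by $\mathbf 1\{s=c\}$ gives $\rho_c\le\rho$. Hence
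$$\theta_c:=\frac{\rho_c}{1-\rho_c}\in\Big[\frac1{M-1},\frac\rho{1-\rho}\Big].$$
The model of [1] satisfies both assumptions. Its modalities are pairwise independent given $s$, so $\rho=1/M$.

### 4.2 The leakage threshold

A *code* is a measurable map $h$ from contents to $\mathbb S^{d-1}$. We identify it with the tuple $g_m(x_m)=h(s)$. Let $U_*=\inf_hU(h)$, and call a code *optimal* if it attains $U_*$. With $\mu(s)=\mathbb E[\tilde a\mid s]$, define
$$\operatorname{Leak}(g)=\frac1M\sum_m\mathbb E\|g_m(x_m)-\mu(s)\|^2,\qquad Q(g)=\mathbb E\big[\mathbf 1\{s^0\ne s^1\}\,k(a^0,a^1)\big].$$
The first quantity vanishes exactly on codes. The second measures confusion between different contents.

Let $Q_*=\inf_hQ(h)$. Lemma 4 shows that $Q_*\le e^{-\min\{d,\beta\}/2}$, and that $Q_*\to0$ as $\tau\to0$ for each fixed $d\ge2$. Finally, set
$$\lambda_0=\frac1{2\max_c\theta_c\,\kappa(p_c)},\qquad \tau_0=\frac1{2(M-1)(2+Bp_{\max})},$$
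with $\lambda_0=\infty$ if there are no atoms. The maximum is attained because $\theta_c$ is bounded and $\kappa(p)\le Kp/2$.

**Proposition 1 (Leakage threshold).** *Under Assumptions 1 and 2, for all $B,d\ge2$ and $\tau>0$ there is $\lambda_*\in(0,\infty]$ with the following properties.*

1. *If $\lambda<\lambda_*$, minimizers of $\mathcal L$ exist and are exactly the optimal codes. Every $g$ satisfies*
$$\operatorname{Leak}(g)\le\frac{2\tau\,\varepsilon(g)}{(1-\rho)(1-\lambda/\lambda_*)}.$$
2. *If $\lambda>\lambda_*$, there is $\varepsilon_0>0$ such that $\varepsilon(g)\le\varepsilon_0$ implies $\mathbb E\operatorname{Var}(a\mid s)\ge\tau\varepsilon_0/\lambda$.*
3. *If $\tau\le\tau_0$, then $\lambda_*\ge\lambda_0$. At every temperature, $\lambda_*\ge\lambda_0/(2M-1)$. In particular, $\lambda_*=\infty$ for atomless content.*
4. *Let $f(y)=2y\log(e/y)$, with $f(0)=0$, and let $\delta_c=Kf\big(\min\{1,BQ_*/(2p_c)\}\big)$. For every atom with $\delta_c<\kappa(p_c)$,*
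$$\lambda_*\le\frac1{2\theta_c\,(\kappa(p_c)-\delta_c)}.$$

*Consequently $\lambda_*\to\lambda_0$ as $\tau\to0$. For finite content the convergence is exponentially fast in $1/\tau$.*

For wide embeddings the remaining gap can be closed. Given an optimal code $h$, let
$$Z_i=\sum_{l=0}^Kk(h(s^i),h(s^l)),\qquad \pi_{ij}=\frac{k(h(s^i),h(s^j))}{Z_i},$$
and put
$$\kappa_c^\tau=\mathbb E\Big[\sum_{j=1}^K\frac{\pi_{0j}+\pi_{j0}}2\;h(s^0)\cdot h(s^j)\,\Big|\,s^0=c\Big].$$

**Proposition 2 (Exact threshold).** *Under Assumptions 1 and 2, suppose that $s$ takes $N<d$ values and $\tau\le1/(2B(M-1))$. Then, for any optimal code,*
$$\frac1{\lambda_*}=2\max_c\,\theta_c\max\{\kappa_c^\tau,0\}.$$

### 4.3 Identifiability of shared factors

**Definition 1 (Block-identifiability, after [2]).** A tuple $g$ *block-identifies* $s$ if, for every $m$, we have $g_m(x_m)=h_m(s)$ almost surely for a measurable $h_m$ that is injective on a set of full probability.

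**Proposition 3 (Identifying shared information).** *Let Assumptions 1 and 2 hold. Below, $C$ denotes constants that do not depend on $g$.*

1. *Suppose that $s$ takes finitely many values, at least two, with smallest probability $p_{\min}$, and that*
$$BQ_*<2p_{\min}^2.\tag{3}$$
*If $\lambda<\lambda_*$, every minimizer block-identifies $s$. Moreover, every $g$ has a decoder $D$ with $\mathbb P(D(g_m(x_m))\ne s)\le C\varepsilon(g)$ for all $m$. If $\lambda>\lambda_*$, no minimizer block-identifies $s$.*
2. *For any content distribution and $\lambda<\lambda_*$, every $g$ satisfies $Q(g)\le BQ_*+C\varepsilon(g)$.*
3. *If the law of $s$ is not purely atomic and $\lambda<\lambda_*$, some minimizer does not block-identify $s$.*

Condition (3) holds in every dimension $d\ge2$ once $\tau$ is small. It also holds whenever $\min\{d,1/\tau\}\ge2\log(B/p_{\min}^2)$.

In the continuous model of [1], we have $\lambda_*=\infty$. For all $\lambda,\tau,B,d$, every minimizer is therefore a function $h(s)$ of the content alone. If $d\ge1/\tau$, result 2 and Markov's inequality also give
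$$\mathbb P\big(h(s^0)\cdot h(s^1)\ge\tfrac34\big)\le Be^{-1/(4\tau)}.$$
By result 3, this cannot be strengthened to injectivity.

**Remark.** For Euclidean inputs and $\lambda<\lambda_*$, restricting to smooth encoders does not change $\inf\mathcal L$. To see this, project an optimal code stereographically from a point that it takes with probability zero, approximate the result in probability by smooth functions of $x_m$, and project back. The loss converges by bounded convergence. Our bounds thus apply unchanged to approximate minimizers within the smooth class.

## 5. Examples

**Independent private variables.** If the modalities are pairwise independent given $s$, then $\theta_c=1/(M-1)$ and
$$\lambda_0=\frac{M-1}{2\kappa(p_{\max})}.$$
For $\tau\le\tau_0$, minimizers do not leak whenever $\lambda(B-1)p_{\max}<M-1$. The same holds whenever $\lambda\le(M-1)/2$, which covers $\lambda=1$ with three or more modalities.

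**Partially shared factors.** Suppose that, given $s$, there are finitely many independent nonconstant factors, and each modality consists of $s$ and some of these factors. Let $\ell<M$ be the largest number of modalities that contain one factor. Then $\rho=\rho_c=\ell/M$.

The upper bound is the variance drop inequality [14]: each nonconstant component of the Hoeffding decomposition occurs in at most $\ell$ of the $\xi_m$, and Cauchy–Schwarz applies to each component. A function of the most widely shared factor gives equality. Hence
$$\lambda_0=\frac{M-\ell}{2\ell\,\kappa(p_{\max})}.$$

**Clevr-4.** These experiments of [1] use $M=2$, $B=64$, $\lambda=1$, and an initial temperature of $0.07$. Idealize them by uniform content, independent private variables, and $\tau=0.07$. For $d\ge9$, Proposition 1 gives the following.

| Shared attributes | Content values | Threshold | Near-optimal encoders at $\lambda=1$ |
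|---|---|---|---|
| 1 | 10 | $\lambda_*<0.64$ | leak |
| 2 | 100 | $\lambda_*>1.93$ | leakage $O(\varepsilon)$ |
| 3 | 1000 | $\lambda_*>16$ | leakage $O(\varepsilon)$ |

The first row uses the regular simplex, which gives $Q_*\le e^{-10\beta/9}$ and $\delta_c<0.06$, while $\kappa(0.1)>0.843$. With one shared attribute, [1] reports that the private attribute color is fully encoded from dimension 16 onward. This agrees with the table, although trained networks need not be near the population optimum.

## 6. Conclusion

Finite-batch AnchorNCE removes private information up to a sharp value of $\lambda$. At low temperature this value is determined by the batch size, the atoms of the content distribution, and the dependence between modalities. Finite content is then block-identified exactly. Continuous content is isolated exactly but separated only with high probability.

Our results concern the population loss at fixed temperature and do not describe training dynamics. We leave open the endpoint $\lambda=\lambda_*$, the exact threshold at high temperature, and injectivity for countably infinite content.

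## A. Proofs

### A.1 Auxiliary results

We use the measure isomorphism theorem [15, Theorem 17.41]: an atomless standard Borel probability space is isomorphic to $[0,1]$ with Lebesgue measure. In particular, its measure can be pushed forward to any Borel probability measure on the sphere.

In a batch, let $n$ be the number of indices $j\ge1$ with $s^j=s^0$, and put
$$W=\sum_{j\ge1:\,s^j=s^0}k(a^0,a^j),\qquad T=\sum_{j:\,s^j\ne s^0}k(a^0,a^j),\qquad G(g)=\mathbb E\log\frac{1+n}{1+W}.$$
Then $U=\mathbb E\log(1+W+T)$ and $W\le n$. For a code, $W=n$ and $G=0$. If $s^0$ is not an atom, then $n=0$ almost surely.

For an atom $c$, let $\alpha_c=\mathbb E_c[1-R]$, so that $\sum_cp_c\alpha_c\le A$. Under $\mathbb E_c$, let $t=1-a\cdot a'\in[0,2]$, where $a$ and $a'$ are the anchors of two independent samples with content $c$. Thus $\mathbb E_ct=\operatorname{Var}(a\mid s=c)$.

**Lemma 1 (Rounding to a code).** *Optimal codes exist, and every $g$ satisfies $U_*\le U(g)+G(g)$.*

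*Proof.* Let $p_\circ=1-\sum_cp_c$. By the isomorphism theorem, the possible laws of $h(s)$ are exactly
$$\sum_cp_c\,\mathrm{Dirac}(u_c)+p_\circ P,$$
with $u_c\in\mathbb S^{d-1}$ and $P$ any probability measure on the sphere. These parameters form a compact space in the product and weak topologies. The law depends continuously on them, and $U$ is a weakly continuous function of the law. So the infimum is attained.

Fix $g$. Draw each $u_c$ independently from the law of $a$ given $s=c$. If $p_\circ>0$, let $P$ be the law of $a$ given that $s$ is not an atom. This defines a random code $h$, and $U_*\le\mathbb EU(h)$.

A batch for this random code can be built from a batch for $g$. For each atom that occurs, choose one index with that content and copy its anchor to all other indices with that content. Choose index $0$ for the query's content, and a uniformly random index for each other atom. Leave the remaining anchors unchanged.

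This replaces $W$ by $n$, and $T$ by a variable whose mean given the original batch is $T$. By Jensen's inequality, $\mathbb EU(h)\le\mathbb E\log(1+n+T)$. Since $W\le n$,
$$\log(1+n+T)-\log(1+W+T)\le\log\frac{1+n}{1+W}.\qquad\blacksquare$$

**Lemma 2 (Alignment cost of private information).** *Every $g$ satisfies $\operatorname{Leak}(g)\le2A(g)/(1-\rho)$. For each atom,*
$$\mathbb E_c\frac t{1+t/\theta_c}\le2\theta_c\alpha_c.\tag{4}$$

*Proof.* Since the encoders have unit norm,
$$\frac1M\sum_m\mathbb E\big[\|g_m-\mu(s)\|^2\mid s\big]=1-\|\mu(s)\|^2=\mathbb E[1-R^2\mid s]+\operatorname{Var}(\tilde a\mid s).\tag{5}$$
The left side is at least $\frac1M\sum_m\operatorname{Var}(g_m\mid s)$. Apply (2) to each coordinate and use $1-R^2\le2(1-R)$. This gives $\operatorname{Leak}\le2A+\rho\operatorname{Leak}$, which is the first claim.

Now condition on $s=c$ and write $\theta=\theta_c$. The same argument with $\rho_c$ gives
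$$\operatorname{Var}(\tilde a\mid s=c)\le\theta\,\mathbb E_c[1-R^2]=2\theta\alpha_c-\theta\,\mathbb E_c(1-R)^2.$$
For an independent copy $(R',a')$, the left side equals $\mathbb E_c[\frac12(R-R')^2+RR't]$. Put $r_\pm=(R\pm R')/2$. Then
$$\begin{aligned}2\theta\alpha_c&\ge\mathbb E_c\big[2r_-^2+(r_+^2-r_-^2)t+\theta(1-r_+)^2+\theta r_-^2\big]\\&\ge\mathbb E_c\big[r_+^2t+\theta(1-r_+)^2\big]\ge\mathbb E_c\frac{\theta t}{\theta+t}.\end{aligned}$$
The second inequality uses $t\le2$, and the third minimizes over $r_+$. $\blacksquare$

**Lemma 3 (Uniformity gained from collisions).** *Let $C_\tau=1$ if $\tau\le\tau_0$, and $C_\tau=2M-1$ otherwise. Then*
$$G(g)\le\beta\,\mathbb E\operatorname{Var}(a\mid s),\qquad G(g)\le C_\tau\,\beta A(g)/\lambda_0.$$

*Proof.* For $y\ge0$,
$$\psi_n(y):=\log\frac{1+n}{1+ne^{-y}}\le\frac{ny}{n+1+y/2}.$$
Indeed, both sides vanish at $0$. Their derivatives are $n/(n+e^y)$ and $n(n+1)/(n+1+y/2)^2$, and $(n+1+y/2)^2\le(n+1)(n+e^y)$ because $e^y\ge1+y+y^2/2$.

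If $n\ge1$, then $1+W$ is the average of $1+nk(a^0,a^j)$ over the $n$ colliding indices. By concavity of the logarithm, on $\{s^0=c\}$,
$$\mathbb E\Big[\log\frac{1+n}{1+W}\,\Big|\,s^0,\dots,s^K\Big]\le\mathbb E_c\psi_n(\beta t)\le\mathbb E_c\frac{n\beta t}{n+1+\beta t/2},\tag{6}$$
where $\mathbb E_c$ integrates over $t$ only. This also holds for $n=0$.

Next we average over $n\sim\mathrm{Bin}(K,p)$ with $p=p_c$. Let $b=2+Bp_{\max}$ and $n'\sim\mathrm{Bin}(K-1,p)$. By Jensen's inequality,
$$\kappa(p)=Kp\,\mathbb E\frac1{n'+2}\ge\frac{Kp}b.$$
Reweight the law of $n$ by $n/((n+1)\kappa(p))$. Under the new law, $n+1$ has mean $Kp/\kappa(p)\le b$. The function $z\mapsto z/(z+y/2)$ is concave and nondecreasing, so
$$\mathbb E\frac n{n+1+y/2}\le\frac{\kappa(p)}{1+y/(2b)}.$$
With $\gamma=\beta/(2b)$, we obtain
$$G\le\beta\sum_cp_c\,\kappa(p_c)\,\mathbb E_c\frac t{1+\gamma t}.$$
The first claim follows from $\kappa\le1$.

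If $\tau\le\tau_0$, then $\gamma\ge M-1\ge1/\theta_c$. At any temperature, $1+t/\theta_c\le2M-1$. In both cases $t/(1+\gamma t)\le C_\tau t/(1+t/\theta_c)$. Inequality (4) now gives
$$G\le C_\tau\beta\sum_c2\theta_c\kappa(p_c)\,p_c\alpha_c\le C_\tau\beta A/\lambda_0.\qquad\blacksquare$$

**Lemma 4 (Separation).** *Every $g$ satisfies*
$$Q(g)\le BQ_*+\frac BK\big(U(g)-U_*+G(g)\big).\tag{7}$$
*In particular, $Q(h)\le BQ_*$ for every optimal code. Also $Q_*\le e^{-\min\{d,\beta\}/2}$, and $Q_*\to0$ as $\tau\to0$, exponentially fast in $\beta$ if the content is finite.*

*Proof.* Let $U_0=\mathbb E\log(1+n)$, and note that $\mathbb ET=KQ$. Since $1+W+T\le B$,
$$T/B\le\log(1+W+T)-\log(1+W)\le T.$$
The lower bound gives $U(g)\ge U_0-G(g)+KQ(g)/B$. The upper bound, applied to codes, gives $U_*\le U_0+KQ_*$. Together they prove (7).

Send the atoms to independent uniform points, and push the atomless part to the uniform law. Averaging over this random code gives $Q_*\le\mathbb Ee^{-\beta(1-u_1)}$, where $u_1$ is the first coordinate of a uniform unit vector. The bound tends to $0$ by dominated convergence.

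The odd moments of $u_1$ vanish, and $\mathbb Eu_1^{2j}\le(2j-1)!!/d^j$. Hence $Q_*\le e^{-\beta+\beta^2/(2d)}$. Since $Q_*$ is nonincreasing in $\beta$, we may replace $\beta$ by $\min\{d,\beta\}$, which gives the stated bound. For finite content, any fixed injective code gives exponential decay. $\blacksquare$

For the last lemma, fix an optimal code $h$, an atom $c$, and a unit vector $\zeta\perp h(c)$. Let $z(\varphi)=h(c)\cos\varphi+\zeta\sin\varphi$. For a batch with $s^0=c$, set $a^0=z(\varphi)$ and $a^j=h(s^j)$ for $j\ge1$, and define
$$H=\frac{d^2}{d\varphi^2}\Big|_{\varphi=0}\ \sum_{i=0}^K\log\sum_{j=0}^Kk(a^i,a^j).$$

**Lemma 5 (A leaking perturbation).** *If $\mathbb E[H\mid s^0=c]\le-2\beta r$ for some $r>0$, then*
$$\inf_{g:\,U(g)<U_*}\frac{\beta A(g)}{U_*-U(g)}\le\frac1{2\theta_cr}.$$

*Proof.* Take bounded functions $\xi_m(x_m)$ with $\mathbb E_c\xi_m=0$. Let $\bar\xi$ be their average, and put $V=\mathbb E_c\bar\xi^2$ and $V_1=\frac1M\sum_m\mathbb E_c\xi_m^2$. We can choose them with $V>0$ and $V/V_1$ arbitrarily close to $\rho_c$.

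Let $g_m=z(\eta\xi_m)$ on $\{s=c\}$, and $g_m=h(s)$ elsewhere. These are valid encoders by Assumption 1. Identify the plane of $h(c)$ and $\zeta$ with $\mathbb C$. On $\{s=c\}$, uniformly as $\eta\to0$,
$$\tilde a=e^{\mathrm i\eta\bar\xi}\Big(1-\frac{\eta^2}{2M}\sum_m(\xi_m-\bar\xi)^2+O(\eta^3)\Big).$$
Hence $A=\frac12p_c\eta^2(V_1-V)+O(\eta^3)$, and the anchor is $z(\varphi)$ with $\varphi=\eta\bar\xi+O(\eta^3)$.

Condition on the contents of the batch. The angles of the samples with content $c$ are independent, with mean $O(\eta^3)$ and second moment $\eta^2V+O(\eta^4)$. The function $\frac1B\sum_i\log\sum_jk(a^i,a^j)$ has expectation $U$, and its derivatives up to order three in these angles are uniformly bounded. In its Taylor expansion, the linear and mixed terms contribute $O(\eta^3)$ in expectation. By exchangeability of the batch,
$$U_*-U(g)=-\tfrac12p_c\eta^2V\,\mathbb E[H\mid s^0=c]+O(\eta^3)\ge\beta rp_c\eta^2V+O(\eta^3).$$
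Letting $\eta\to0$ bounds the infimum by $(V_1-V)/(2rV)$. Now let $V/V_1\to\rho_c$. $\blacksquare$

### A.2 Proof of Proposition 1

With $\inf\emptyset=\infty$, define
$$\lambda_*=\inf_{g:\,U(g)<U_*}\frac{\beta A(g)}{U_*-U(g)}.$$

**Proof of result 1.** Let $\lambda<\lambda_*$. Every $g$ satisfies $U_*-U(g)\le\beta A(g)/\lambda_*$, so
$$\mathcal L(g)-\lambda U_*\ge(1-\lambda/\lambda_*)\,\beta A(g).\tag{8}$$
Optimal codes exist and have loss $\lambda U_*$. They are therefore minimizers, and the left side of (8) is $\varepsilon(g)$. Lemma 2 gives the leakage bound. A minimizer has zero leakage, so it is a code, and its loss shows that it is optimal.

**Proof of result 2.** If $\lambda>\lambda_*$, some $g$ has $\mathcal L(g)<\lambda U_*$. Let $2\varepsilon_0=\lambda U_*-\inf\mathcal L>0$. If $\varepsilon(g)\le\varepsilon_0$, then $\lambda U(g)\le\lambda U_*-\varepsilon_0$. Lemmas 1 and 3 give
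$$\varepsilon_0/\lambda\le G(g)\le\beta\,\mathbb E\operatorname{Var}(a\mid s).$$

**Proof of result 3.** Lemmas 1 and 3 give $U_*-U(g)\le C_\tau\beta A(g)/\lambda_0$. Hence $\lambda_*\ge\lambda_0/C_\tau>0$.

**Proof of result 4.** We bound $H$ for any $\zeta\perp h(c)$. Let $k_j(\varphi)=k(z(\varphi),h(s^j))$. At $\varphi=0$,
$$k_j''=\big[\beta^2(\zeta\cdot h(s^j))^2-\beta\,h(c)\cdot h(s^j)\big]k_j.\tag{9}$$
Since $(\log Z)''\le Z''/Z$ for positive $Z$,
$$H\le\sum_{j=1}^Kk_j''\Big(\frac1{Z_0}+\frac1{Z_j}\Big).\tag{10}$$

If $s^j=c$, then $k_j''=-\beta$ and $Z_j=Z_0=1+n+T$. Otherwise, let $y_j=\beta(1-h(c)\cdot h(s^j))$, so that $k_j=e^{-y_j}$. Then
$$(\zeta\cdot h(s^j))^2\le1-(h(c)\cdot h(s^j))^2\le2y_j/\beta,$$
and so $k_j''\le\beta(2y_j+1)k_j$. Using $Z_i\ge1$ and $n/Z_0\ge n/(n+1)-T$, we obtain
$$H\le-2\beta\Big(\frac n{n+1}-\sum_{j:\,s^j\ne c}f(k_j)\Big),$$
because $f(k_j)=(2y_j+2)k_j$.

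Let $Y=\mathbf 1\{s^1\ne c\}\,k(h(c),h(s^1))$. By Lemma 4, $2p_c\,\mathbb EY\le Q(h)\le BQ_*$. The function $f$ is concave and increasing on $[0,1]$, so $K\,\mathbb Ef(Y)\le\delta_c$. Lemma 5 therefore applies with $r=\kappa(p_c)-\delta_c$.

Finally, choose an atom attaining the maximum in $\lambda_0$. Results 3 and 4, together with the decay of $Q_*$ in Lemma 4, give the convergence of $\lambda_*$ to $\lambda_0$. If there is no atom, both are infinite. $\blacksquare$

### A.3 Proof of Proposition 2

Write $u_c=h(c)$. Since $d>N$, there is a unit vector $\zeta$ orthogonal to every $u_c$. Define
$$\Omega_{cc'}=\mathbb E\sum_{j=1}^K\mathbf 1\{s^0=c,\,s^j=c'\}\frac{\pi_{0j}+\pi_{j0}}2,\qquad \nu_c=-\sum_{c'\ne c}\Omega_{cc'}\,u_c\cdot u_{c'}.$$
The matrix $\Omega$ is symmetric by exchangeability. Also $\Omega_{cc}=p_c\,\mathbb E[n/Z_0\mid s^0=c]$ and $p_c\kappa_c^\tau=\Omega_{cc}-\nu_c$.

**Step 1. Bound $\lambda_*$ from above.** For this $\zeta$, all first derivatives $k_j'(0)$ vanish, so (10) is an equality. By (9), $\mathbb E[H\mid s^0=c]=-2\beta\kappa_c^\tau$. Lemma 5 gives $\lambda_*\le1/(2\theta_c\kappa_c^\tau)$ whenever $\kappa_c^\tau>0$.

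**Step 2. Use the optimality of the code.** For real numbers $q_c$, replace $u_c$ by $u_c\cos(\eta q_c)+\zeta\sin(\eta q_c)$. The inner product $u_c\cdot u_{c'}$ changes by
$$\eta^2\Big(q_cq_{c'}-\tfrac12(q_c^2+q_{c'}^2)\,u_c\cdot u_{c'}\Big)+O(\eta^4).$$
To first order, $U$ changes by the sum of these increments over $c\ne c'$, with weights $\beta\Omega_{cc'}$. Optimality implies
$$\sum_{c\ne c'}\Omega_{cc'}q_cq_{c'}+\sum_c\nu_cq_c^2\ge0\quad\text{for all }q.\tag{11}$$
In particular, $\nu_c\ge0$.

**Step 3. Bound $\lambda_*$ from below.** Let $g$ be arbitrary, with $Z_0$ and $\pi_{0j}$ still computed from $h$. The weights $(1+n)/Z_0$ and $\pi_{0j}$, for $s^j\ne s^0$, sum to one. By concavity,
$$\log\frac{1+W+T}{Z_0}\ge-\frac{1+n}{Z_0}\log\frac{1+n}{1+W}+\beta\sum_{j:\,s^j\ne s^0}\pi_{0j}\big(a^0\cdot a^j-u_{s^0}\cdot u_{s^j}\big).$$
These weights depend only on the contents. Put $\bar a_c=\mathbb E_ca$ and $J_c=\mathbb E_c[t/(1+\beta t/(2B))]$. Taking expectations and using (6) with $n+1\le B$ gives
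$$U(g)-U_*\ge-\beta\sum_c\Omega_{cc}J_c+\beta\sum_{c\ne c'}\Omega_{cc'}\big(\bar a_c\cdot\bar a_{c'}-u_c\cdot u_{c'}\big).$$
Apply (11) to each coordinate of the vectors $\bar a_c$. The last sum is then at least
$$\sum_c\nu_c(1-\|\bar a_c\|^2)=\sum_c\nu_c\,\mathbb E_ct\ge\sum_c\nu_cJ_c.$$
Thus $U_*-U(g)\le\beta\sum_cp_c\kappa_c^\tau J_c$. The temperature condition gives $\beta/(2B)\ge M-1\ge1/\theta_c$, so $0\le J_c\le2\theta_c\alpha_c$ by (4). Therefore
$$U_*-U(g)\le2\beta A(g)\max_c\theta_c\max\{\kappa_c^\tau,0\},$$
which matches Step 1. $\blacksquare$

### A.4 Proof of Proposition 3

**Proof of result 1.** Let $\lambda<\lambda_*$. Every minimizer is an optimal code $h$. For $c\ne c'$, Lemma 4 gives
$$2p_{\min}^2\,e^{-\beta\|h(c)-h(c')\|^2/2}\le Q(h)\le BQ_*.$$
Hence $\|h(c)-h(c')\|\ge\Delta$, where $\Delta^2=2\tau\log\big(2p_{\min}^2/(BQ_*)\big)$ is positive by (3). So $h$ is injective.

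We claim that there is $\varepsilon_1>0$ such that $\varepsilon(g)\le\varepsilon_1$ forces the points $\mu(c)$ to be $\Delta/2$-separated. Otherwise, take violating tuples with $\varepsilon\to0$, and pass to a subsequence along which each $\mu(c)$ converges to a point $h(c)$. The leakage tends to zero, so all encoders converge to $h(s)$ in $L^2$ and each $h(c)$ has unit norm. The anchors converge to $h(s)$ in probability. By bounded convergence $h$ is optimal, hence $\Delta$-separated, a contradiction.

Let $D$ return the content with the nearest $\mu(c)$. If $\varepsilon(g)\le\varepsilon_1$, an error requires $\|g_m-\mu(s)\|\ge\Delta/4$. By Markov's inequality and Proposition 1, this has probability at most $16M\operatorname{Leak}(g)/\Delta^2\le C\varepsilon(g)$. If $\varepsilon(g)>\varepsilon_1$, the bound holds with $C\ge1/\varepsilon_1$.

Now let $\lambda>\lambda_*$. A block-identifying tuple has an anchor that is a function of $s$. By result 2 of Proposition 1, its excess loss is greater than $\varepsilon_0$.

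**Proof of result 2.** From (1) and $\inf\mathcal L=\lambda U_*$, we have $U(g)-U_*\le\varepsilon(g)/\lambda$. Lemma 3 and (8) bound $G(g)$. Substituting into (7) and using $B/K\le2$,
$$Q(g)\le BQ_*+2\Big(\frac1\lambda+\frac{C_\tau}{\lambda_0(1-\lambda/\lambda_*)}\Big)\varepsilon(g).$$

**Proof of result 3.** Identify the atomless part of the content space, after normalization, with $[0,1)$ under Lebesgue measure. On this part, precompose an optimal code with $y\mapsto2y\bmod1$. The law of the code is unchanged, so the new code is also a minimizer. It takes the same value at $y$ and $y+\frac12$ for all $y<\frac12$. It is therefore not injective on any set of full probability. $\blacksquare$
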